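# Lower bounds on the structured backward error of convolutional neural networks in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The floating-point output of a ReLU or linear network is the exact output of a network with slightly perturbed weight matrices, whatever the depth. For a convolutional layer, however, this result perturbs each copy of a shared weight separately, so the perturbed layer is not a convolution. We study what remains of it when only the actual parameters and the input may be perturbed. All our networks have a scalar output, and overflow and underflow are excluded. We first construct four-layer ReLU networks whose backward error is arbitrarily close to 1 on most inputs of a large cube, however high the precision. For linear networks with $p$ layers, we then prove that the worst-case backward error has order exactly $u^{1/(\lfloor p/2\rfloor+1)}$ in the unit roundoff $u$; the lower bound uses strided and transposed convolutions. Finally, we consider linear single-channel circular networks with Gaussian data, kernels of size three, and a fixed signal length divisible by six. If $p\to\infty$ and $\log(1/u)/\sqrt p\to\infty$, their condition number is polynomial in $p$ with high probability, but their forward and backward errors are $u\,e^{\Theta(\sqrt p)}$. We identify the limit law of the exponent, which is the same for round to nearest, stochastic rounding, and correctly rounded inner products.

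**Keywords:** floating-point arithmetic; convolutional neural networks; weight sharing; structured backward error; lower bounds; stochastic rounding.

## 1. Introduction

Backward error analysis justifies low precision inference by showing that rounding errors do no more harm than a small uncertainty in the parameters. Beuzeville, Buttari, Gratton and Mary [1] carried out this analysis for feed-forward networks. When the activations are evaluated exactly, the computed output is the exact output for weight matrices perturbed by a relative amount of about $ku$, where $k$ is the length of the inner products. Under a probabilistic model, $k$ can essentially be replaced by $\sqrt k$. Since a convolution is a matrix with few nonzeros per row, they expect convolutional layers to have much smaller backward errors than fully connected ones [1, section 6.2].

The parameters of a convolutional layer are, however, the entries of its kernel. The perturbation of [1] changes the kernel differently at every pixel, which no uncertainty in the parameters can do. It is natural to try to improve these bounds so that the perturbed network is again convolutional. The objective of this work is to determine how far this is possible.

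With many outputs, counting dimensions already gives an obstruction: an outer product is a convolution with a kernel of size one, and its rounded value need not have rank one [7, chapter 3]. We therefore consider only networks with one output, and we also allow the input to be perturbed. There are then many unknowns and a single equation.

Structured backward errors are classical for linear systems [6], where Rump [10] showed that they can be arbitrarily far from the unstructured ones. For neural networks, the subsequent analyses [2, 5] concern the forward error and its moments. Networks whose computed and exact outputs differ greatly are constructed in [8, 9, 11]. These comparisons are made at fixed weights, so they do not exclude a small backward error. In signal processing, Chan and Rabiner [4] showed that the roundoff noise of a cascade of filters is governed by the gains of its partial cascades. That mechanism underlies our third result. To our knowledge, no lower bounds of the following kinds were known.

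As a first contribution, we show that no precision makes all ReLU convolutional networks backward stable. Our example vanishes on every input, even after large changes to its weights, yet its computed output is positive on most inputs of a cube (Theorem 1).

We then turn to linear networks, for which a weaker form of stability survives. We prove that the backward error is $O(u^{1/r})$ with $r=\lfloor p/2\rfloor+1$, and that this exponent is optimal for every depth $p\ge2$ (Theorems 2 and 3).

Finally, we show that instability does not require specially chosen weights. For a family of deep linear networks with independent Gaussian kernels, we determine the error up to a factor polynomial in the depth and obtain its limit law (Theorem 4). The lower bound makes no statistical assumption on the rounding errors. It comes from counting the values that a stored feature map can take.

Section 2 fixes the definitions. Sections 3, 4 and 5 prove the three results in turn, and section 6 concludes.

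## 2. Background on rounding error analysis

### 2.1. Model of arithmetic

We use binary floating-point numbers with $t\ge4$ significant bits and an unbounded exponent, and set $u=2^{-t}$. Their spacing is $u$ in $[1/2,1]$, $2u$ in $[1,2]$, and $4u$ in $[2,4]$.

The *standard evaluation* of a network rounds each product and each sum, and adds terms from left to right. Under round to nearest it satisfies the following model.

**Model 1 (Standard model)** $\mathrm{fl}(a\text{ op }b)=(a\text{ op }b)(1+\delta)$, *with* $|\delta|\le u$, *for* $\text{op}\in\{+,-,\times\}$.

Stochastic rounding chooses one of the two neighbouring floating-point numbers, without bias and with fresh randomness. It satisfies Model 1 with $2u$ in place of $u$. We write $\gamma_k=ku/(1-ku)$ when $ku<1$.

### 2.2. Networks with shared weights

As in [1], we omit biases and consider
$$y_0=x,\qquad y_i=\phi(A_iy_{i-1}),\quad i=1,\dots,p.$$
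The output $y=y_p$ is a scalar. The activation $\phi$ is either the ReLU function $z^+=\max(z,0)$ or the identity, in which case the network is called linear.

**Definition 1 (Convolutional network)** *Each layer has its own parameter vector $\theta_i$. Every entry of $A_i$ is a fixed zero or a copy of a parameter in $\theta_i$. No parameter occurs twice in one row or twice in one column.*

This covers convolutions with any number of channels, stride and dilation, and their transposes. It allows zero padding, and circular padding when the kernel fits in the signal. It also covers fully connected layers. We set $\theta_0=x$ and $\theta=(\theta_0,\dots,\theta_p)$, and write $y=f(\theta)$.

### 2.3. Backward error and condition number

Suppose that each row of each $A_i$ has at most $k$ nonzeros. For our activations, which are evaluated exactly, Theorem 2 of [1] states that the computed output $\widehat y$ is the exact output for matrices $A_i+\Delta A_i$ with
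$$|\Delta A_i|\le\gamma_k|A_i|.\tag{2.1}$$
Here and below, absolute values and inequalities are componentwise.

The *structured backward error* is the backward error with respect to the parameters and the input:
$$\varepsilon_{\rm str}=\inf\{\varepsilon:\ \widehat y=f(\theta+\Delta\theta),\ |\Delta\theta|\le\varepsilon|\theta|\}.$$
When no weight is shared, (2.1) gives $\varepsilon_{\rm str}\le\gamma_k$ at every depth. For $y\ne0$, the forward error and the structured condition number are
$$\varepsilon_{\rm fwd}=\frac{|\widehat y-y|}{|y|},\qquad \kappa_{\rm str}=\frac{|\nabla f(\theta)|^T|\theta|}{|y|}.$$

## 3. Lower bound for ReLU networks

The goal of this section is to build a network that detects its own rounding errors. One of its channels is, for all nearby weights, a multiple of $x^+$ with the same factor at every pixel. Rounding destroys this proportionality, and the next layer tests for it.

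Let $M$ be a power of two. For $x\in\mathbb R^n$ and $m=1,\dots,n$, define
$$\begin{aligned}
&\text{layer 1:}&&a_m=(3x_m)^+,\quad b_m=(2x_m)^+,\quad c_m=x_m^+,\\
&\text{layer 2:}&&v_m=(a_m-b_m-c_m)^+,\quad g_m=(c_m-b_{m+1})^+,\\
&\text{layer 3:}&&z_m=(v_m-Mv_{m+1}-Mg_m)^+,\\
&\text{layer 4:}&&y=(z_1+\dots+z_n)^+,
\end{aligned}\tag{3.1}$$
where all quantities with index $n+1$ are zero. The first three layers are convolutions with stride one and kernels of size at most two.

### 3.1. Exact output

**Lemma 1** *Let $\Lambda\ge1$ and $M\ge3\Lambda^6$. If each weight of (3.1) is multiplied by its own factor in $[1/\Lambda,\Lambda]$, with shared weights remaining shared, then the output is zero for all $x\in\mathbb R^n$.*

*Proof* Write $\xi_m=x_m^+$. In the perturbed network $v_m=\alpha\xi_m$, where $\alpha\in[0,3\Lambda^2]$ does not depend on $m$. Moreover $g_m\ge\Lambda^{-2}\xi_m-2\Lambda^2\xi_{m+1}$. Hence
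$$v_m\le\alpha(\Lambda^2g_m+2\Lambda^4\xi_{m+1})\le3\Lambda^4(g_m+v_{m+1}).$$
The argument of the ReLU in layer 3 is thus at most $(3\Lambda^5-M/\Lambda)(g_m+v_{m+1})\le0$. □

### 3.2. Computed output

**Lemma 2** *Let $x_1,\dots,x_n$ be independent and uniform on the floating-point numbers in $[1/2,1)$. Under round to nearest or stochastic rounding, the standard evaluation of (3.1) gives $\widehat y>0$ with probability at least $1-(31/32)^{\lfloor n/2\rfloor}$.*

*Proof* Let $e_m=\mathrm{fl}(3x_m)-3x_m$. Since $2x_m\le\mathrm{fl}(3x_m)\le4x_m$, the subtraction $\mathrm{fl}(3x_m)-2x_m$ is exact by Sterbenz's lemma [7, Theorem 2.5]. Subtracting $x_m$ is also exact, because $e_m$ is a multiple of $u$ with $|e_m|<4u$. Thus $\widehat v_m=e_m^+$.

For $m<n$ we have $\widehat g_m=0$, since $x_m<2x_{m+1}$. Consequently $\widehat y>0$ whenever $e_m>0$ and $e_{m+1}=0$ for some $m<n$.

Write $x_m=ju$. If $4\mid j$, then $e_m=0$, so $\Pr(e_m=0)\ge1/4$. With probability $1/2$ we have $x_m\ge3/4$. In that case $3x_m\in[2,4]$, and $3j$ is uniform modulo 4. The product is then rounded up with probability at least $1/4$ under round to nearest, and $3/8$ under stochastic rounding. Hence $\Pr(e_m>0)\ge1/8$.

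Each of $\lfloor n/2\rfloor$ disjoint pairs of neighbouring pixels therefore succeeds with probability at least $1/32$, independently of the others. □

A relative perturbation of size at most $1-1/\Lambda$ multiplies each weight by a factor in $[1/\Lambda,\Lambda]$. The two lemmas thus give the following result.

**Theorem 1 (Lower bound for ReLU networks)** *Let $\Lambda>1$, and consider the network (3.1) with $M\ge3\Lambda^6$. For every precision $t\ge4$, with the input and the evaluation as in Lemma 2,*
$$\varepsilon_{\rm str}\ge1-1/\Lambda$$
*holds with probability at least $1-(31/32)^{\lfloor n/2\rfloor}$. The bound remains valid if the input may be replaced by any vector and $\widehat y$ by any nonzero number.*

For $n=784$ pixels, the exceptional probability is below $10^{-5}$. The theorem also has a consequence for verification. By (2.1), an output property of a fully connected ReLU network holds in floating-point arithmetic as soon as it holds exactly for all weights within relative distance $\gamma_k$. For convolutional networks, no margin smaller than 1 on the kernels is sufficient in general.

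## 4. Deterministic analysis for linear networks

The previous example relies on the kink of the ReLU function. We now show that for linear networks the backward error does tend to zero with $u$, and we determine the rate. Throughout this section,
$$r=\lfloor p/2\rfloor+1.$$

### 4.1. Upper bound

We need to know that perturbations can move the output far enough in both directions. This follows from the standard fact that the mean of a nonnegative function bounds its Fourier coefficients.

**Lemma 3** *Let $P(\delta)=\sum_SP_S\prod_{j\in S}\delta_j$ be a real polynomial that is affine in each variable. Let $[P(0)-D_-,P(0)+D_+]$ be its range on $\|\delta\|_\infty\le\varepsilon$. Then $\varepsilon^{|S|}|P_S|\le\min(D_-,D_+)$ for every nonempty $S$.*

*Proof* Let $\xi$ be a vector of independent uniform signs. The variable $Z=P(0)+D_+-P(\varepsilon\xi)$ is nonnegative and has mean $D_+$. Hence $\varepsilon^{|S|}|P_S|=|\mathbb E(Z\prod_{j\in S}\xi_j)|\le D_+$. The same argument applies to $-P$. □

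**Theorem 2 (Upper bound for linear networks)** *Consider a linear convolutional network with $p$ layers. Suppose that each of $\theta_0,\dots,\theta_p$ has at most $w$ entries and that each matrix row has at most $k$ nonzeros. If the standard evaluation satisfies Model 1 and $4rku\le1$, then*
$$\varepsilon_{\rm str}\le w\,(4rku)^{1/r}.$$

*Proof* Write $y=UV$, where $U=A_p\cdots A_r$ and $V=A_{r-1}\cdots A_1x$. Let $\overline U$ and $\overline V$ be the same products with every factor replaced by its absolute value.

By (2.1), $\widehat y=(U+\Delta U)(V+\Delta V)$ with $|\Delta U|\le\gamma\overline U$ and $|\Delta V|\le\gamma\overline V$, where $\gamma=\gamma_{rk}\le4rku/3$. Therefore
$$|\widehat y-y|\le\gamma|U|\overline V+\gamma\overline U|V|+\gamma^2\,\overline U\,\overline V.\tag{4.1}$$

Let $P(\delta)$ be the output when the $j$-th entry of $\theta$ is multiplied by $1+\delta_j$, for all $j$. This polynomial is affine in each variable. The output $y$ is a sum over paths from an input neuron to the output, each weighted by the product of its input value and its edge weights. The coefficient $P_S$ is the total weight of the paths that use all the parameters in $S$.

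Choose $S$ with one parameter in each of $\theta_0,\dots,\theta_{r-1}$. The input entry fixes the first neuron of the path. Since a parameter occurs at most once in each column, each further parameter fixes the next neuron, if there is one. Thus $S$ determines at most one initial segment of a path, and $P_S$ is its weight times the corresponding entry of $U$. Every initial segment arises exactly once, so
$$\sum_S|P_S|=|U|\overline V.$$
This sum has at most $w^r$ terms. With $D=\min(D_-,D_+)$, Lemma 3 gives $|U|\overline V\le(w/\varepsilon)^rD$.

Starting from the output and using the condition on rows, we obtain in the same way $\overline U|V|\le(w/\varepsilon)^{p-r+1}D$. Choosing one parameter in every $\theta_i$ gives $\overline U\,\overline V\le(w/\varepsilon)^{p+1}D$.

Now take $\varepsilon=w(4rku)^{1/r}\le w$, so that $\gamma(w/\varepsilon)^r\le1/3$. Since $p+1\le2r$, inequality (4.1) yields
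$$|\widehat y-y|\le\left(\tfrac13+\tfrac13+\tfrac19\right)D\le D.$$
Hence $\widehat y$ lies in the range of $P$ on $\|\delta\|_\infty\le\varepsilon$. □

### 4.2. Lower bound

We now construct a network whose output vanishes to order $r$ near the given parameters, while one rounding error reaches the output undamped. All its layers have the form $I\otimes K$, with the entries of $K$ as parameters. Such a layer is a strided convolution if $K$ is a row, and a transposed convolution if $K$ is a column. If $K$ is $2\times2$, it is a two-channel convolution with a kernel of size one.

**Theorem 3 (Lower bound for linear networks)** *Let $p\ge2$ and $8ru\le1$. There is a linear convolutional network with $p$ layers, floating-point data and $w,k\le4$, whose standard evaluation with round to nearest satisfies*
$$\varepsilon_{\rm str}\ge\tfrac16u^{1/r}-3ru.$$

*Proof* Put $\alpha=1+2u$, $e=(1,1)^T$, $d=(-1,1)^T$, and
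$$v_m=1-(2r-1-2m)u,\qquad m=0,\dots,r.$$
For $m<r$, the number $v_m$ is a floating-point number in $[3/4,1)$, and $0<v_{m+1}-\alpha v_m<4ru^2\le u/2$. The last value $v_r=1+u$ is not representable. It follows that
$$\mathrm{fl}(\alpha v_m)=v_{m+1}\quad(m\le r-2),\qquad\mathrm{fl}(\alpha v_{r-1})=1=v_r-u.\tag{4.2}$$

*Odd depth, $p=2r-1$.* Take $\theta_0=(v_0,v_1)^T$. For $1\le i<r$, take $\theta_i=(1,\alpha)^T$ and $A_i=I\otimes\theta_i$. The remaining $r$ layers are $I\otimes d^T$.

Index the entries of $y_{r-1}=\theta_0\otimes\dots\otimes\theta_{r-1}$ by $b\in\{0,1\}^r$, and let $|b|$ be the number of ones in $b$. By (4.2), the computed entry is $v_{|b|}$, except that the last entry is smaller by $u$. All later operations are exact. Layer $r$ returns $(2u,\dots,2u,u)^T$, the next returns $(0,\dots,0,-u)^T$, and $\widehat y=-u$.

Suppose that each parameter is replaced by a number within $\eta\le1$ of its sign $\pm1$. The exact output is then a product of $r$ inner products, each between a perturbed $d$ and a perturbed $e$. Each is at most $(1+\eta)^2-(1-\eta)^2=4\eta$ in modulus. The output is therefore at most $(4\eta)^r$ in modulus.

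*Even depth, $p=2r-2$.* Keep $\theta_0,\dots,\theta_{r-3}$, and replace $\theta_{r-2}$ by the four-parameter vector $\theta_{r-2}\otimes e$. Set
$$A_{r-1}=I\otimes B,\qquad B=\begin{pmatrix}-1&1\\-1&\alpha\end{pmatrix},\qquad A_r=I\otimes(d\otimes d)^T.$$
The remaining $r-2$ layers are $I\otimes d^T$.

The vector $\widehat y_{r-2}$ consists of the pairs $(v_{|b|},v_{|b|})$ for $b\in\{0,1\}^{r-1}$. By (4.2), layer $r-1$ maps every pair to $(0,2u)$, except the last, which is mapped to $(0,u)$. Layer $r$ returns $(0,\dots,0,-u)^T$, and again $\widehat y=-u$.

Perturb the parameters as before. The exact output is a product of $r-2$ inner products bounded by $4\eta$ and one factor $\operatorname{tr}(\widetilde Z\widetilde B\widetilde X)$. Here $\widetilde Z$, $\widetilde B$ and $\widetilde X$ are the $2\times2$ arrays formed from the perturbed $\theta_r$, $\theta_{r-1}$ and $\theta_{r-2}$. Their entries are within $\eta$ of those of
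$$Z_0=dd^T,\qquad B_0=ed^T,\qquad X_0=ee^T.$$
Since $Z_0B_0=B_0X_0=X_0Z_0=0$, the terms of order zero and one in the trace vanish. The rest is at most $8(3\eta^2+\eta^3)\le2(4\eta)^2$. The output is therefore at most $2(4\eta)^r$ in modulus.

*Conclusion.* Suppose that a relative perturbation of size $\varepsilon$ produces $\widehat y$, and put $\eta=\varepsilon+3ru$. If $\eta>1$, the claimed bound holds. Otherwise every perturbed parameter is within $2ru+\varepsilon(1+2u)\le\eta$ of its sign. In both cases above, $u\le2(4\eta)^r$. As $r\ge2$, this gives $\eta\ge u^{1/r}/(4\sqrt2)\ge u^{1/r}/6$. □

In single precision with $p=15$, the structured backward error of this network exceeds $0.02$, whereas the bound (2.1) is $\gamma_2\approx1.2\times10^{-7}$.

The example also applies to stochastic rounding. There are fewer than $2^{r+1}$ products by $\alpha$. Each product $\alpha v_m$ with $m\le r-2$ departs from (4.2) with probability at most $4ru$, and the single product $\alpha v_{r-1}$ is rounded to $v_r\pm u$. Hence $|\widehat y|=u$, and the same lower bound holds, with probability at least $1-2^{r+3}ru$.

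## 5. Probabilistic analysis for Gaussian networks

The goal of this section is to show that ordinary stride-one convolutions with random kernels are also unstable at large depth.

Fix a multiple $n$ of 6 and let $q=p-1$. We consider the linear network
$$y=c^TA_q\cdots A_1x,\qquad(A_iv)_m=\sum_{l=0}^2\theta_{i,l}\,v_{m-l},\quad m\in\mathbb Z/n\mathbb Z.\tag{5.1}$$
All entries of $\theta_0=x,\ \theta_1,\dots,\theta_q,\ \theta_p=c$ are independent standard Gaussian variables. We let $p\to\infty$, with a precision that satisfies
$$\log(1/u)/\sqrt p\to\infty.\tag{5.2}$$
In particular, $u$ is eventually smaller than any fixed power of $1/p$. All norms are 2-norms. We allow any evaluation of the following kind.

**Model 2 (Layerwise evaluation)** *We have $\widehat y_0=\mathrm{fl}(x)$, rounded to nearest. For $1\le i\le p$, the floating-point vector $\widehat y_i$ is determined by $\theta_i$, $\widehat y_{i-1}$, and random bits independent of the data. For a fixed constant $L$, it satisfies*
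$$\|\widehat y_i-A_i\widehat y_{i-1}\|\le Lu\|\theta_i\|\|\widehat y_{i-1}\|.$$

This includes the standard evaluation with either rounding mode, and correctly rounded inner products. Until Theorem 4, we treat the real Gaussian variables as the data and count their rounding as part of the evaluation. This only changes $L$.

We write $a\lesssim b$ if $a\le p^Cb$ for all large $p$, where $C$ is deterministic and depends only on $n$ and $L$. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$. "With high probability" means with probability tending to one.

### 5.1. Two competing frequencies

For $\omega\in\Omega=\{2\pi m/n\}$, taken modulo $2\pi$, let $K_i(\omega)=\sum_l\theta_{i,l}e^{-\mathrm il\omega}$. The Fourier transform diagonalizes the convolutions, so
$$y=\frac1n\sum_{\omega\in\Omega}\overline{K_p(\omega)}\,K_q(\omega)\cdots K_0(\omega).\tag{5.3}$$
For $0\le i\le j\le q$, put
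$$\Pi_{i,j}(\omega)=\prod_{i<l\le j}|K_l(\omega)|,\qquad N_{i,j}=\|A_j\cdots A_{i+1}\|=\max_{\omega\in\Omega}\Pi_{i,j}(\omega).$$

The dominant frequencies will be $\omega_1=\pi/3$ and $\omega_2=2\pi/3$. Their competition is described by
$$S_j=\log\frac{\Pi_{0,j}(\omega_1)}{\Pi_{0,j}(\omega_2)},\qquad \rho=\exp\max_{j\le q}\operatorname{dist}(S_j,[0,S_q]),\qquad R=\exp\max_{j\le q}|S_j|.$$
Here $[0,S_q]$ denotes the segment with these endpoints, whatever the sign of $S_q$. Note that $\rho\le R$.

For $a\in\{1,2\}$, let $F_a$ be the convolution with the unit vector $f_a=(1,-2\cos\omega_a,1)/\sqrt3$. The Fourier transform of $f_a$ vanishes exactly at $\pm\omega_a$. Finally, set $v_{j,a}=A_q\cdots A_{j+1}F_ay_{j-1}$ for $1\le j\le q$.

**Lemma 4** *The increments of $S_j$ are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. Moreover, the event $\mathcal G$ on which the following hold for all indices has high probability:*

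1. *$\|\theta_i\|\le p$ and $|K_i(\omega)|\ge p^{-2}$.*
2. *$\Pi_{i,j}(\omega)\lesssim\Pi_{i,j}(\omega_a)$ for $\omega\notin\{\pm\omega_1,\pm\omega_2\}$ and $a=1,2$.*
3. *$R\le u^{-1/4}$.*
4. *For $j\le q$, every entry of $y_j$ has modulus at least $p^{-2}N_{0,j}$.*
5. *$|c^Tv|\ge p^{-2}\|v\|$ for $v=y_q$ and for every $v=v_{j,a}$.*

*Proof* For $1\le i\le q$, the real and imaginary parts of $K_i(\omega)$ form a Gaussian vector. Its covariance matrix has trace 3, and its eigenvalues differ by $D=|\mathbb EK_i(\omega)^2|=|1+2\cos2\omega|$. Thus $|K_i(\omega)|^2$ is distributed as
$$\tfrac12\big((3+D)G_1^2+(3-D)G_2^2\big),$$
with $G_1,G_2$ independent standard Gaussian variables. The expected logarithm of this quantity is finite, even, and strictly concave in $D\in[-3,3]$. It is therefore largest exactly when $D=0$, that is, at $\pm\omega_1$ and $\pm\omega_2$. Also, $\log|K_i(\omega)|$ has finite exponential moments near zero.

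The increments of $S_j$ consequently have mean zero and finite variance. The variance is positive because
$$|K_i(\omega_1)|^2-|K_i(\omega_2)|^2=2\theta_{i,1}(\theta_{i,0}+\theta_{i,2})$$
is almost surely nonzero. Property 3 follows from Kolmogorov's maximal inequality and (5.2).

For $\omega$ as in property 2, the variable $Z=\log|K_i(\omega)/K_i(\omega_a)|$ has negative mean. Hence $\mathbb Ee^{\tau Z}\le1$ for some $\tau>0$. Markov's inequality gives
$$\Pr\big(\Pi_{i,j}(\omega)>p^{3/\tau}\Pi_{i,j}(\omega_a)\big)\le p^{-3},$$
and there are $O(p^2)$ such events.

Properties 1, 4 and 5 consist of $O(p)$ conditions. Each fails with probability $O(p^{-2})$, by the Gaussian tail and density bounds. For property 4, condition on the kernels and note that each row of the circulant matrix $A_j\cdots A_1$ has norm at least $N_{0,j}/\sqrt n$. For property 5, note that $c$ is independent of $v$. □

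On $\mathcal G$ we have
$$\|y_j\|\approx N_{0,j}\approx N_{0,j-1},\qquad|y|\approx N_{0,q},\qquad N_{i,j}\approx\Pi_{i,j}(\omega_2)\,e^{(S_j-S_i)^+}.$$
The identity $s^++(s'-s)^+-(s')^+=\operatorname{dist}(s,[0,s'])$ then gives
$$N_{0,i}N_{i,j}\approx N_{0,j}\exp\operatorname{dist}(S_i,[0,S_j]).\tag{5.4}$$

### 5.2. Upper bound and conditioning

**Lemma 5** *On $\mathcal G$, for large $p$, we have $\|\widehat y_j-y_j\|\lesssim uRN_{0,j}$ for all $j\le q$, and*
$$\varepsilon_{\rm str}\approx\varepsilon_{\rm fwd}\lesssim u\rho.$$
*Moreover, $\|\nabla f\|\lesssim|y|$ throughout the box $|\Delta\theta|\le\sqrt u\,|\theta|$.*

*Proof* Put $d_0=\widehat y_0-x$ and $d_i=\widehat y_i-A_i\widehat y_{i-1}$, so that
$$\widehat y_j-y_j=\sum_{i=0}^jA_j\cdots A_{i+1}d_i.$$
Suppose that $\|\widehat y_i-y_i\|\le N_{0,i}$ for all $i<j$. Model 2 and property 1 give $\|d_i\|\lesssim uN_{0,i}$ for $i\le j$, with an exponent of $p$ that is independent of $j$. By (5.4),
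$$\|\widehat y_j-y_j\|\lesssim u\max_{i\le j}N_{0,i}N_{i,j}\lesssim uRN_{0,j}.\tag{5.5}$$
Since $uR\le u^{3/4}$, the left side is at most $N_{0,j}$ for large $p$. This closes the induction.

Take $j=q$ in the first inequality of (5.5), use (5.4), and add the error of the last layer. This gives $|\widehat y-y|\lesssim u\rho N_{0,q}$, and hence $\varepsilon_{\rm fwd}\lesssim u\rho$. Rescaling $c$ shows that $\varepsilon_{\rm str}\le\varepsilon_{\rm fwd}<\sqrt u$.

In the box $|\Delta\theta|\le\sqrt u|\theta|$, property 1 shows that each factor in (5.3) changes by a relative amount at most $1/p$. A partial derivative replaces one factor by a number of modulus one. Thus $\|\nabla f\|\lesssim N_{0,q}\approx|y|$ in this box. The mean value theorem now gives $\varepsilon_{\rm fwd}\lesssim\varepsilon_{\rm str}$. □

### 5.3. Lower bound

A large rounding error in one layer might be cancelled by errors in later layers, so we do not follow individual errors. We vary one kernel in a direction that moves the exact output but hardly moves the stored feature map. The computed output then takes too few values to remain accurate.

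**Lemma 6** *Under Model 2, $\varepsilon_{\rm fwd}\gtrsim u\rho$ with high probability.*

*Proof* Fix $1\le j\le q$ and $\{a,b\}=\{1,2\}$. Write $\theta_j=\theta_j^\perp+sf_a$, where $s$ is standard Gaussian and independent of $\theta_j^\perp$. Condition on $\theta_j^\perp$, on all the other data, and on the random bits.

Let $J\subset[-p,p]$ be the set of values of $s$ for which $\mathcal G$ holds, and suppose that $J$ is not empty. The vector $\widehat y_{j-1}$ and the quantities
$$N=N_{0,j-1},\qquad h=\frac{uN}{\Pi_{0,j-1}(\omega_b)},\qquad\beta=c^Tv_{j,a}$$
do not depend on $s$. We have $N\lesssim R\,\Pi_{0,j-1}(\omega_b)$, so $h\le1$ for large $p$.

The exact output is an affine function of $s$ with slope $\beta$. By property 5 and the Fourier coefficient of $v_{j,a}$ at $\omega_b$,
$$|\beta|\gtrsim\Pi_{0,j-1}(\omega_b)\,\Pi_{j,q}(\omega_b).\tag{5.6}$$

The vector $A_j\widehat y_{j-1}$ is also affine in $s$, with slope $F_a\widehat y_{j-1}$. Since $F_a$ removes the frequencies $\pm\omega_a$, properties 1 to 3 and Lemma 5 give
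$$\|F_a\widehat y_{j-1}\|\lesssim\Pi_{0,j-1}(\omega_b)+uRN\lesssim(1+uR^2)\,\Pi_{0,j-1}(\omega_b)\lesssim uN/h.$$
By Model 2, for all $s\in J$ the vector $\widehat y_j$ therefore lies within distance $\lesssim uN$ of a fixed segment of length $\lesssim uN/h$.

By property 4 and Lemma 5, all entries of $\widehat y_j$ have modulus $\gtrsim N$. Two distinct floating-point numbers of modulus at least $\mu$ differ by at least $u\mu$. Distinct values of $\widehat y_j$ are thus at distance $\gtrsim uN$ from each other. Since $n$ is fixed and $h\le1$, a comparison of volumes shows that $\widehat y_j$ takes at most $p^{C_1}/h$ values on $J$, for a constant $C_1$.

The later layers depend on $s$ only through $\widehat y_j$. Hence $\widehat y$ also takes at most $p^{C_1}/h$ values on $J$. For each of them, the exact output is within $p^{-C_1-2}h|\beta|$ of that value only for $s$ in an interval of length $2p^{-C_1-2}h$. The density of $s$ is less than $1/2$. Removing the conditioning, we obtain
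$$\Pr\big(\mathcal G\text{ holds and }|\widehat y-y|\le p^{-C_1-2}h|\beta|\big)\le p^{-2}.$$

Take a union bound over the $2q$ choices of $(j,b)$ and use (5.6). With high probability,
$$|\widehat y-y|\gtrsim u\max_{j,b}N_{0,j-1}\Pi_{j,q}(\omega_b)\approx u\max_jN_{0,j}N_{j,q}\approx u\rho\,|y|.\qquad\square$$

We can now state the result for the network as it is stored.

**Theorem 4 (Limit law for Gaussian networks)** *Fix a multiple $n$ of 6. Consider the linear network (5.1), with its Gaussian data rounded to nearest, evaluated according to Model 2. Let $p\to\infty$ under (5.2). Then $\kappa_{\rm str}\le p^C$ with high probability, for a constant $C$, and*
$$\frac1{\sqrt p}\log\frac{\varepsilon_{\rm str}}u\ \longrightarrow\ \sigma\Psi\quad\text{in distribution},\qquad\Psi=\max_{0\le s\le1}\operatorname{dist}(W_s,[0,W_1]).$$
*Here $W$ is a standard Brownian motion, $\sigma>0$ is the constant of Lemma 4, and $\Psi>0$ almost surely. The same limit holds with $\varepsilon_{\rm fwd}$ in place of $\varepsilon_{\rm str}$.*

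*Proof* For the unrounded data, Lemmas 5 and 6 give, with high probability,
$$\varepsilon_{\rm str}\approx\varepsilon_{\rm fwd}\approx u\rho.\tag{5.7}$$

Donsker's theorem [3] states that the linear interpolation of $j/q\mapsto S_j/(\sigma\sqrt q)$ converges in distribution to $W$ in $C[0,1]$. The functional defining $\Psi$ is continuous, so $(\log\rho)/\sqrt p$ converges in distribution to $\sigma\Psi$. Brownian motion almost surely takes both signs on $[0,1]$, so $\Psi>0$. In particular, $\rho$ exceeds any fixed power of $p$ with high probability.

It remains to measure the errors from the rounded data. The two backward errors $\varepsilon$ and $\varepsilon'$ satisfy $\varepsilon'\le2(\varepsilon+u)$ and $\varepsilon\le2(\varepsilon'+u)$. By the gradient bound of Lemma 5, rounding the data changes $y$ by a relative amount $\lesssim u$, and $\kappa_{\rm str}\lesssim1$ at the rounded data. Hence (5.7) still holds with high probability. Taking logarithms proves the theorem, since $(\log p)/\sqrt p\to0$. □

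### 5.4. Summary and discussion

TABLE 1 *Backward errors of the standard evaluation with round to nearest, under the assumptions of each theorem.*

| Networks | Matrix entries perturbed [1] | Parameters and input perturbed |
|---|---|---|
| ReLU, four layers (Theorem 1) | at most $\gamma_k$ | can be at least $1-1/\Lambda$, for any $\Lambda$ |
| Linear, worst case (Theorems 2 and 3) | at most $\gamma_k$ | order $u^{1/(\lfloor p/2\rfloor+1)}$ |
| Linear, Gaussian (Theorem 4) | at most $\gamma_k$ | $u\,e^{\Theta(\sqrt p)}$ in probability |

The three results in Table 1 exclude different ways of repairing the bound. Theorem 1 shows that raising the precision does not suffice for all ReLU networks. Theorems 2 and 3 show that it does suffice for linear networks, at a price. As $\varepsilon\to0$, guaranteeing a backward error $\varepsilon$ for the standard evaluation takes about $r\log_2(1/\varepsilon)$ bits, compared with about $\log_2(1/\varepsilon)$ without weight sharing.

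Theorem 4 shows that accuracy is lost even when the condition number is only polynomial. One frequency is temporarily much weaker than the other, loses digits when the feature map is stored, and is amplified later. By (5.7), neither stochastic rounding nor wider accumulators reduce this loss by more than a polynomial factor.

## 6. Conclusion

The backward error bounds of [1] hold for convolutional layers viewed as sparse matrices. We have shown that they cannot be strengthened to preserve weight sharing, even with one output and a perturbed input. For ReLU networks there is no general bound that tends to zero with $u$. For linear networks we obtained the optimal power of $u$ at each depth, and a limit law for a Gaussian family.

These results do not imply that a given trained network, such as the one tested in [1], has a large structured backward error. Theorem 4 is asymptotic and is limited to one channel and linear activations. Whether a similar loss occurs in random networks with many channels or with nonlinear activations remains open.
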